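# The Backlog Price of Sleep in Throughput Optimal CSMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maatouk, Assaad and Ephremides showed that the links of a Carrier Sense Multiple Access (CSMA) network can drop almost all of their idle listening without losing throughput. This paper asks how much longer the queues become. We study their idealized model with fixed timer rates, Poisson arrivals, and a sleep timer whose mean is one packet time. Delay is measured by the backlog scale: the reciprocal of the decay rate of the stationary backlog tail, floored at one packet. If every link keeps a fraction $q$ of its listening time, the backlog scale of every link grows by a factor $O(\Delta/q)$ over always-on CSMA with the same throughputs, where $\Delta$ is the maximum degree of the conflict graph. The constant depends neither on the load nor on the network size, and the order is attained when $q\le 1/\Delta$. A factor of order $1/q$ is paid on every bounded-degree network in which throughputs are bounded away from 0 and 1 and queues are at least half loaded. Without a degree bound, the factor is unbounded for every fixed $q<1$.

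## I. Introduction

Adaptive CSMA, due to Jiang and Walrand [2], reaches every throughput vector inside the capacity region using only carrier sensing. Its delay is harder to control. Queues are polynomially bounded at low load on bounded-degree graphs [3]. Near capacity, the back-off rates diverge and delays can grow at a rate that depends strongly on the topology [4]. In these works every radio listens whenever it is not transmitting.

Duty cycling has mostly been studied separately. Queueing models exist for particular sensor network protocols [5], [6], and sleep-wake scheduling has been optimized for information freshness [7]. Maatouk, Assaad and Ephremides [1] added a SLEEP state to adaptive CSMA. They proved that the fraction of time $\omega_k$ that link $k$ spends listening can be made as small as desired at unchanged throughput. They interpret $\omega_k$ as a Power-Delay Tradeoff parameter, on the basis of intuition and of simulations in one collision domain.

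This leaves the exchange rate open. *When listening is cut to a fraction $q$ of its always-on value, by what factor do the queues grow?* One may fear that the factor diverges with the load. Near capacity, a link that ends a packet recaptures the channel almost at once, and a sleeping neighbor misses the opening. The standard comparison of Markov chains [8] indeed gives only a factor of order $1+z_{\max}/q$, where $z_{\max}$ is the largest always-on back-off rate. We know of no earlier bound that is uniform in the load.

We answer the question for the backlog scale, in the model of Section II. Our main result, Theorem 2, bounds the factor by $C\Delta/q$ for every graph, link and load. Sleeping therefore never changes the order of growth of the backlog scale as a given network approaches capacity. Theorem 3 shows that the order $1/q$ is exact on each bounded-degree network with nondegenerate throughputs and loads. Theorem 4 shows that the factor $\Delta$ is necessary in the worst case, and that dense networks can pay any power of $1/q$. Theorem 1 shows that the cost of a small $\omega_j$ also falls on the neighbors of $j$, even if they never sleep.

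The main tool is an inequality for the hard-core model whose constants do not depend on the number of vertices. It also shows that, on bounded-degree graphs, the drag move of Dyer and Greenhill [9] divides the relaxation time of Glauber dynamics by the fugacity, up to constant factors and an additive constant. That move is a known way to accelerate sampling; see, e.g., [10].

Section II gives the model. Section III proves the general bounds, and Section IV treats dense networks. Section V concludes, and the hard-core inequality is proved in the Appendix. Throughout, $c$ and $C$ denote positive absolute constants.

## II. System Model

### A. The Scheme

There are $K$ links, and their conflict graph has maximum degree $\Delta\ge1$. We write $N(i)$ for the neighbors of $i$, and $N[i]=N(i)\cup\{i\}$. For an independent set $x$, let $F(x)=\{i: x\cap N[i]=\emptyset\}$ be the set of *free* links. For $i\in F(x)$, put $x+i=x\cup\{i\}$ and $D_ig(x)=g(x+i)-g(x)$.

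As in [1], each link is asleep, listening or transmitting:

- A sleeping link $i$ starts listening at rate $W_i$.
- A listening link falls asleep at rate 1, whether or not it is blocked.
- A listening link $i$ that is free starts transmitting at rate $R_i$.
- A transmitting link returns to listening at rate 1.

Taking the second and fourth rates equal is the choice made in the simulations of [1]. All rates are fixed, so we study the scheme after its adaptation has converged. A state is $\sigma=(a,x)$, where $a$ is the awake set and $x\subseteq a$ is the transmitting set.

**Proposition 1** ([1], reparametrized). *Put $q_i=W_i/(1+W_i)$ and $z_i=q_iR_i$. The chain is reversible. Under its stationary law $\pi$, the set $x$ has the hard-core law $\mu(x)\propto\prod_{i\in x}z_i$. Given $x$, the links $i\notin x$ listen independently with probabilities $q_i$.*

*Proof:* The weights $1-q_i$, $q_i$ and $z_i$ for the three states of link $i$ satisfy detailed balance. ∎

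The throughput $s_i=\mu(i\in x)=z_i\,\mu(i\text{ is free})$ depends only on the *fugacities* $z$. The tradeoff parameter of [1] is $\omega_i=q_i(1-s_i)$.

We allow $q_i=1$, meaning that link $i$ never sleeps. The case $q\equiv1$ is always-on CSMA with the same throughputs, and its quantities carry a superscript 0. Thus $q_i$ is the fraction of its always-on listening energy that link $i$ still spends.

### B. Delay Measure

Fix a link $k$ with Poisson arrivals of rate $\lambda\in(0,s_k)$. Links with empty queues send dummy packets, as in [1]. Each completed transmission of $k$ removes one buffered packet, if there is one. For the stationary backlog $Q_k$, define

$$\theta_k=-\lim_{b\to\infty}\frac1b\log \Pr(Q_k\ge b),\qquad B_k=\max\{1,1/\theta_k\}.$$

We call $B_k$ the *backlog scale*. When $\theta_k\le1$, an overflow probability $\varepsilon\to0$ requires a buffer of size asymptotic to $B_k\log(1/\varepsilon)$.

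Norms are taken in $L^2(\pi)$. The Dirichlet form $\mathcal E(f)$ sums, over unordered pairs of states, the stationary flow from one to the other times the squared difference of $f$. It splits as $\mathcal E^{\rm tx}+\mathcal E^{\rm sl}$ over transmission moves and sleep moves. For always-on CSMA,

$$\mathcal E^0(g)=\sum_x\sum_{i\in F(x)}\mu(x)z_i\,(D_ig(x))^2 .$$

The relaxation time $\tau$ is the least constant such that $\operatorname{Var}f\le\tau\,\mathcal E(f)$ for all $f$.

## III. Markov Chain Based Analysis

### A. A Variational Description of the Backlog

Let $T(\theta)=2(1-e^{-\theta/2})$ and $\kappa(\theta)=(e^\theta+e^{\theta/2})/2$, so that $T\kappa=e^\theta-1$. Define

$$m(f)=\sum_{(a,x):\,k\in x}\pi(a,x)f(a,x)f(a,x-k),$$

$$\Phi_\theta(f)=\frac{\mathcal E(f)}{T(\theta)}+m(f)-\lambda\kappa(\theta)\|f\|^2 .$$

The next statement is the reversible form of the usual effective-bandwidth equation [11].

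**Proposition 2.** *The limit $\theta_k$ exists. We have $\theta_k\le\theta$ if and only if $\Phi_\theta(f)\le0$ for some $f\ne0$. Moreover, $\Phi_{\theta_k}(f)=0$ for some $f>0$ with $\|f\|=1$.*

*Proof:* By Loynes' formula and reversibility, $Q_k$ has the law of $\sup_t(A_t-M_t)$. Here $A$ counts arrivals and $M$ counts transmission starts of $k$ in the stationary chain. Let $\tilde M_t$ be half the total number of starts and ends, so that $|M_t-\tilde M_t|\le1/2$.

Let $L_\theta$ be the generator with the off-diagonal entries for these starts and ends multiplied by $e^{-\theta/2}$. It is self-adjoint, and $-\langle f,L_\theta f\rangle=\mathcal E(f)+T(\theta)m(f)$.

The function $\theta\mapsto\min_{\|f\|=1}\Phi_\theta(f)$ is continuous and strictly decreasing, with limits $s_k-\lambda>0$ and $-\infty$. At its zero $\theta^*$, the minimum is attained by the Perron vector $f>0$, and $L_{\theta^*}f=-\lambda(e^{\theta^*}-1)f$. Hence $f(\sigma_t)e^{\theta^*(A_t-\tilde M_t)}$ is a martingale.

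The process $A-\tilde M$ has bounded jumps and tends to $-\infty$. Optional stopping therefore places $\Pr(Q_k\ge b)$ between two positive multiples of $e^{-\theta^*b}$. ∎

For $0<\theta\le1$ we have

$$\tfrac34\theta\le T(\theta)\le\theta,\qquad 1+\tfrac34\theta\le\kappa(\theta)\le1+2\theta,\qquad 2<\kappa(1)<2.2. \tag{1}$$

Write $u(f)=\|f\,\mathbf 1_{k\in x}\|$. The Cauchy–Schwarz inequality gives

$$|m(f)-u(f)^2|\le u(f)\sqrt{\mathcal E(f)} . \tag{2}$$

Proposition 2 also gives an analogue of the bottleneck bound in [4, Prop. 5.1]:

$$\lambda\|f\|^2-m(f)\ge\gamma>0\quad\Longrightarrow\quad B_k\ge\frac{3\gamma}{4\,\mathcal E(f)} . \tag{3}$$

Indeed, put $\theta=4\mathcal E(f)/(3\gamma)$. If $\theta>1$ the conclusion is trivial. Otherwise (1) gives $\Phi_\theta(f)\le0$.

### B. Who Pays for Sleep

A sleeping link leaves the channel to others, so one might expect it to help them. At fixed throughputs it never does.

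**Theorem 1.** *Fix $z$ and $\lambda$. Then $B_k$ is nonincreasing in every $q_j$, and in particular $B_k\ge B_k^0$. Moreover, every neighbor $j$ of $k$ forces*

$$B_k\ge\frac{3\lambda s_j}{4\,\omega_j}.$$

*Proof:* Lower $q_j$ to $q_j'$, and put $t=(1-q_j)/(1-q_j')$. Take $f>0$ with $\Phi_{\theta_k}(f)=0$ in the original system. Let $f'=f$ wherever $j$ is awake. If $j$ is asleep in $\sigma$, and $\sigma^+$ is the same state with $j$ listening, define $f'(\sigma)>0$ by

$$f'(\sigma)^2=tf(\sigma)^2+(1-t)f(\sigma^+)^2 .$$

The first term is absent when $q_j=1$. The identities $(1-q_j')t=1-q_j$ and $q_j'+(1-q_j')(1-t)=q_j$ show that the norm is preserved.

A move of a link other than $j$, with end values $b$ and $b'$, contributes its flow times $(b^2+b'^2-\gamma bb')/T$ to $\mathcal E/T+m$. Here $\gamma\in\{2,2-T\}$ is positive. By Cauchy–Schwarz and the same two identities, the total of these contributions does not increase.

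The transmission moves of $j$ contribute the same amount as before. Its sleep moves have smaller flow, and $f'(\sigma)$ lies between $f(\sigma)$ and $f(\sigma^+)$. When $q_j=1$ they contribute zero. Thus $\Phi_{\theta_k}(f')\le0$ in the new system, which proves monotonicity.

For the second claim, let $f$ indicate that $j$ is awake and none of its neighbors transmits. Then $m(f)=0$ and $\|f\|^2\ge s_j$. This event is left when $j$ falls asleep or a neighbor starts. By reversibility,

$$\mathcal E(f)\le q_j\,\mu(j\text{ is free})+q_j\,\mu(|x\cap N(j)|=1)\le\omega_j .$$

Now apply (3). ∎

**Remark 1.** In [1], each link is assigned $\omega_k$ according to its own tolerance for delay. Theorem 1 shows that the assignment must also respect the tolerance of its neighbors.

### C. A Bound That Is Uniform in the Load

**Theorem 2.** *For every conflict graph, all $z$ and $q$, every link $k$ and every $\lambda\in(0,s_k)$,*

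$$B_k\le \frac{C\Delta}{q_{\min}}\,B_k^0,\qquad \tau\le\frac{C\Delta}{q_{\min}}\,(1+\tau^0).$$

The idea is as follows. A link can wake up during a neighbor's packet and wait for it to end, so a *handover* between two neighbors is slowed only by a factor of order $q$. What the sleeping network cannot imitate is the filling of an idle position at a very large rate $z_i$. We show that, once handovers are available, these rates can be capped at a multiple of $\Delta$.

Put $Z=26\Delta$. Define the capped insertion energy and the handover energy by

$$\mathcal I(g)=\sum_x\sum_{i\in F(x)}\mu(x)\min\{z_i,Z\}\,(D_ig(x))^2,$$

$$\mathcal H(g)=\sum_x\sum_{\{j,l\}}\mu(x)\min\{z_j,z_l\}\,\big(g(x+j)-g(x+l)\big)^2,$$

where $\{j,l\}$ runs over the conflict edges inside $F(x)$.

**Lemma 1.** *For every function $g$ on independent sets there is a function $w$ such that*

$$\mathcal E^0(w)\le13\big(\mathcal I(g)+\mathcal H(g)\big),\qquad \|w-g\|^2\le\mathcal I(g)/Z .$$

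The lemma is proved in the Appendix.

*Proof of Theorem 2:* Write $q=q_{\min}$.

***Step 1: averaging out the sleep states.*** Let $\xi_i$ be independent Bernoulli variables with means $q_i$. Write $f(x;\xi)$ for the value of $f$ at the state in which $x$ transmits and each $i\notin x$ listens exactly when $\xi_i=1$. Let $\partial_if$ be the difference in the coordinate $\xi_i$, taken as zero if $q_i=1$. Put

$$\phi_i(x)=f(x+i;\xi)-f(x;\xi)|_{\xi_i=1},$$

which does not depend on $\xi_i$. Then

$$\mathcal E^{\rm tx}(f)=\sum_x\sum_{i\in F(x)}\mu(x+i)\,\mathbb E\phi_i(x)^2,\qquad \mathcal E^{\rm sl}(f)=\sum_{x,i}\mu(x)q_i\,\mathbb E(\partial_if)^2 .$$

Set $g(x)=\mathbb Ef(x;\xi)$ and

$$e_i(x)=\mathbb E[f(x;\xi)\mid\xi_i=1]-g(x)=(1-q_i)\,\mathbb E\,\partial_if .$$

The Efron–Stein and Jensen inequalities give

$$\|f-g\|^2\le\mathcal E^{\rm sl}(f),\qquad \sum_{x,i}\mu(x)e_i(x)^2\le\mathcal E^{\rm sl}(f)/q . \tag{4}$$

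Since $D_ig(x)=\mathbb E\phi_i(x)+e_i(x)$, we obtain

$$\mathcal I(g)\le2\mathcal E^{\rm tx}(f)+2Z\,\mathcal E^{\rm sl}(f)/q .$$

For adjacent $j,l\in F(x)$, conditioning on $\xi_j=\xi_l=1$ gives

$$g(x+j)-g(x+l)=\mathbb E[\phi_j(x)\mid\xi_l=1]-\mathbb E[\phi_l(x)\mid\xi_j=1]-e_l(x+j)+e_j(x+l).$$

The square of the first term is at most $\mathbb E\phi_j(x)^2/q$, and each pair $(x,j)$ occurs with at most $\Delta$ links $l$. In the third term, the pair $(x+j,l)$ determines $j$, because $j$ is the only neighbor of $l$ in $x+j$. The other two terms are symmetric. Using (4),

$$\mathcal H(g)\le4\Delta\,\mathcal E^{\rm tx}(f)/q+4\,\mathcal E^{\rm sl}(f)/q .$$

Hence $\mathcal I(g)+\mathcal H(g)\le56\Delta\,\mathcal E(f)/q$. Put $P=728\Delta/q$. By Lemma 1, for every $f$ there is a function $w$ of $x$ alone such that

$$\mathcal E^0(w)\le P\,\mathcal E(f),\qquad \|f-w\|^2=\|f-g\|^2+\|g-w\|^2\le P\,\mathcal E(f). \tag{5}$$

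***Step 2: relaxation time.*** By (5),

$$\operatorname{Var}f\le2\|f-w\|^2+2\operatorname{Var}w\le2P(1+\tau^0)\,\mathcal E(f).$$

***Step 3: backlog.*** Let $\theta=\theta_k$ and $\theta'=100P\theta$. If $\theta'>1$, then $B_k\le100P$ and we are done.

Otherwise, take $f$ of norm 1 with $\Phi_\theta(f)=0$, and take $w$ from (5). Put $\delta=\sqrt{P\mathcal E(f)}$ and $u=u(f)$. By (1),

$$m(f)\le\lambda\kappa(\theta)-100\,\delta^2/\theta'\le2\lambda .$$

By (2), $u^2\le m(f)+u\delta$, so $u\le\sqrt{2\lambda}+\delta$. Applying (2) to $w$ gives

$$m^0(w)\le(u+\delta)(u+2\delta)\le m(f)+6\sqrt\lambda\,\delta+6\delta^2 .$$

We also have $\|w\|^2\ge1-2\delta$ and $\kappa(\theta')-\kappa(\theta)\ge\theta'/2$. Therefore

$$\begin{aligned}\Phi^0_{\theta'}(w)&\le\frac{4\delta^2}{3\theta'}+m(f)+6\sqrt\lambda\,\delta+6\delta^2-\lambda\kappa(\theta')(1-2\delta)\\&\le-\frac{\lambda\theta'}2+11\sqrt\lambda\,\delta-\frac{92\,\delta^2}{\theta'}\le0,\end{aligned}$$

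where the last step uses $2\sqrt{46}>11$. Thus $\theta_k^0\le100P\theta_k$, and so $B_k\le100PB_k^0$. ∎

Lemma 1 has a second consequence. Give all vertices the fugacity $z\ge1$. Let $\tau_{\rm Gl}$ be the relaxation time of Glauber dynamics, which resamples each vertex at rate 1. Let $\tau_{\rm DG}$ be that of the Dyer–Greenhill chain [9]. In that chain, additionally, a vertex with exactly one occupied neighbor takes its place at rate $z/(4+4z)$.

**Corollary 1.** *On every graph of maximum degree $\Delta$,*

$$\frac{\tau_{\rm Gl}}{\Delta(1+z)}\le\tau_{\rm DG}\le C\Big(1+\frac{\Delta\,\tau_{\rm Gl}}{1+z}\Big).$$

*Proof:* We have $\tau_{\rm Gl}=(1+z)\tau^0$ and $\mathcal E_{\rm DG}=\mathcal E^0/(1+z)+z\mathcal H/(4+4z)$. The lower bound is the standard comparison, which uses $\mathcal H\le2\Delta\mathcal E^0$. For the upper bound, Lemma 1 gives $\operatorname{Var}g\le2\mathcal I/Z+26\tau^0(\mathcal I+\mathcal H)$. It remains to note that $\mathcal I\le2Z\mathcal E_{\rm DG}$ and $\mathcal H\le8\mathcal E_{\rm DG}$. ∎

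### D. A Matching Lower Bound

**Theorem 3.** *Suppose that $\epsilon\le s_i\le1-\epsilon$ for all $i$, and that $s_k/2\le\lambda<s_k$. Then, on every conflict graph,*

$$B_k\ge\frac{c\,\epsilon^3}{\Delta\,q_{\max}}\,B_k^0 .$$

The hypothesis allows throughput vectors arbitrarily close to capacity. For fixed $\Delta$ and $\epsilon$, and a common value $q$, Theorems 2 and 3 give $qB_k=\Theta(B_k^0)$. In this sense the product of listening energy and backlog scale is conserved.

The proof rests on the fact that an awake link usually has no awake neighbor. We use a known bound for orthogonal projections $\Pi_i$ [12]:

$$\|h-\Pi_n\cdots\Pi_1h\|^2\le\sum_i\|h-\Pi_ih\|^2 . \tag{6}$$

It follows by induction from the orthogonal decomposition $h-\Pi h'=(h-\Pi h)+\Pi(h-h')$.

*Proof:* Put $v=\lambda(1-s_k)\ge\epsilon/4$ and $p=5\Delta q_{\max}/\epsilon$. We show that $B_k\ge v^2B_k^0/(400p)$. By Theorem 1 we may assume $400p\le v^2$, and then $q_{\max}\le1/2$. Since $\Phi_1^0(1)<0$, we have $\theta_0:=\theta_k^0\le1$.

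***Step 1: an always-on test function.*** Let $\Psi(h)=u(h)^2-\lambda\|h\|^2$ and $\vartheta=\min\{\theta_0,v/32\}$. We construct $h(x)$ with $\|h\|\le1$ and

$$\frac{v^2}{64\vartheta}\,\mathcal E^0(h)+\Psi(h)\le-\vartheta . \tag{7}$$

If $\theta_0>v/32$, take $h=\mathbf 1_{k\notin x}$. It has $\mathcal E^0(h)=s_k$ and $\Psi(h)=-v$, so (7) holds.

Otherwise, take $g$ of norm 1 with $\Phi^0_{\theta_0}(g)=0$, and write $E=\mathcal E^0(g)$. By (1) and (2),

$$\Psi(g)\le2\theta_0-E/\theta_0+\sqrt E\le3\theta_0-E/(2\theta_0).$$

Let $t=8\theta_0/v\le1/4$ and $h=(1-t\mathbf 1_{k\in x})g$. The number $\chi=(2t-t^2)(1-\lambda)$ satisfies $\chi\le1/2$ and $\chi\lambda\ge tv$. Hence

$$\Psi(h)=(1-\chi)\Psi(g)-\chi\lambda\le-5\theta_0-E/(4\theta_0).$$

Together with $\mathcal E^0(h)\le2E+2t^2$, this gives (7).

***Step 2: lifting it.*** Call a link *alone* if it is awake and all its neighbors sleep. Let $\Pi_i$ resample link $i$ between listening and transmitting, under $\pi$, when $i$ is alone, and do nothing otherwise. These are commuting orthogonal projections. Put $f=\prod_i\Pi_ih$, so that $\|f\|\le1$. Since $z_i\ge s_i\ge\epsilon$,

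$$\sum_i\|h-\Pi_ih\|^2\le\sum_x\sum_{i\in F(x)}\mu(x)q_i(D_ih(x))^2\le\frac{q_{\max}}\epsilon\,\mathcal E^0(h). \tag{8}$$

A transmission move of a link that is alone does not change $f$. For the other transmission moves, apply Jensen's inequality at fixed $a$. Given any $x\ni i$, some neighbor of $i$ is awake with probability at most $\Delta q_{\max}$. Hence $\mathcal E^{\rm tx}(f)\le\Delta q_{\max}\mathcal E^0(h)$.

A sleep move of $i$ does not change $h_i=\prod_{l\notin N[i]}\Pi_lh$. Since $q_i\le1/2$, its flow is at most the stationary mass of either endpoint. By (6), the sleep moves of $i$ therefore contribute at most

$$2\|f-h_i\|^2\le2\sum_{l\in N[i]}\|h-\Pi_lh\|^2 .$$

Put $\delta=\sqrt{p\,\mathcal E^0(h)}$. Summing over $i$ and using (6) and (8), we get $\mathcal E(f)\le\delta^2$ and $\|f-h\|\le\delta$.

***Step 3: conclusion.*** Take $\theta=400p\vartheta/v^2\le\vartheta$. By (1), (2) and (7),

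$$\Phi_\theta(f)\le\frac{4\delta^2}{3\theta}+\Psi(h)+3\delta\le\frac{5\delta^2}\theta+\Psi(h)+\vartheta=\frac{v^2\mathcal E^0(h)}{80\vartheta}+\Psi(h)+\vartheta<0 .$$

The last inequality is strict because $\Psi(h)<0$ forces $h$ to be nonconstant. So $f\ne0$, and $\theta_k\le400p\theta_0/v^2$. ∎

## IV. Dense Networks

The *interference degree* of a conflict graph is the largest number of mutually compatible neighbors of one link.

**Theorem 4.** *Let $q\in(0,1)$, and give every link $q_i=q$.*

1. *For every $\Delta\ge2$ there are a network of maximum degree $\Delta$, a link $k$ and an arrival rate such that $B_k^0=1$ and $B_k\ge c\min\{\Delta/q,\ q^{-2}\}$.*
2. *For every $d\ge2$ there are a network of interference degree $d$, a link $k$ and an arrival rate such that $B_k^0=1$ and $B_k\ge c\,q^{-d}/d$.*

By part 1 and Theorem 2, the worst-case ratio $B_k/B_k^0$ is $\Theta(\Delta/q)$ when $q\le1/\Delta$. By part 2, no fixed saving in listening is safe on all graphs.

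*Proof:* Take integers $n\ge r\ge1$ and $n$ mutually compatible *peripheral* links. For each set of $r$ peripheral links, add a *connector* that conflicts with those $r$ links. The connectors and one further link $k$ form a clique.

Give the peripheral links and the connectors a fugacity $\zeta\ge1500rn$. Set $z_k=\binom nr\zeta^{1-r}$ and $\lambda=1/(150r)$. The parameters will be chosen so that $z_k\ge1$.

The clique is idle, used by $k$, or used by a connector with relative weights $1$, $z_k$ and $z_k(\zeta/(1+\zeta))^r\ge z_k/2$. So $s_k\ge1/3$, and some connector transmits with probability at least $1/5$.

***Step 1: the always-on network.*** We bound the mean time until $k$ transmits, from any state. Suppose that a connector is transmitting, and consider three successive events.

- While it transmits, the peripheral links that it does not block are independent two-state chains. Each is off at the end of the transmission with probability at most $2/\zeta$. With probability at least $1/2$, exactly $r$ peripheral links are then off.
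- Only one connector is then free. With probability at least $\frac{\zeta}{2\zeta+n}(1-rn/\zeta)\ge1/3$, the following moves are all starts of peripheral links, until all are on or $k$ starts.
- Once all are on, no connector can start until $r$ peripheral links are off together. By the gambler's ruin formula, excursions that reach this level begin at rate at most $n\prod_{l=1}^{r-1}\frac{n-l}{l\zeta}=rz_k$. So $k$ starts first with probability at least $1/(r+1)$.

On average, therefore, at most $6(r+1)$ connector transmissions end before $k$ starts. They end at rate 1, so their expected total duration is at most $6(r+1)$. At all other times $k$ starts at rate $z_k\ge1$. The mean hitting time is thus at most $13r$.

The smallest eigenvalue of the negative generator killed on a set is at least the reciprocal of the largest mean hitting time of that set. Hence

$$\|g\mathbf 1_{k\notin x}\|^2\le13r\,\mathcal E^0(g\mathbf 1_{k\notin x})\le26r\big(\mathcal E^0(g)+u(g)^2\big).$$

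With (1) and (2), this gives for every $g\ne0$

$$\Phi_1^0(g)\ge\tfrac12\big(\mathcal E^0(g)+u(g)^2\big)-2.2\lambda\|g\|^2\ge\Big(\frac1{54r}-2.2\lambda\Big)\|g\|^2>0 .$$

So $B_k^0=1$.

***Step 2: the sleeping network.*** Let $\mathcal A$ be the event that no connector transmits and that $k$ and all peripheral links are awake. Let $f$ indicate its complement. Then $\|f\|^2\ge1/5$ and $m(f)\le n/\zeta\le\lambda/10$.

The flow out of $\mathcal A$ through sleep moves is at most $q(n/\zeta+1/z_k)$. The only other exit is the start of a connector. By reversibility, its flow is at most the probability that a connector transmits while $k$ and its $r$ peripheral neighbors listen. Thus

$$\mathcal E(f)\le q(n/\zeta+1/z_k)+q^{r+1},$$

and (3) gives $B_k\ge c/(r\,\mathcal E(f))$.

For part 1, take $r=1$, $n=\Delta-1$ and $\zeta=1500n^2$, so that $z_k=n$. For part 2, take $r=d-1$ and $\zeta=n^{1+1/r}$, and let $n$ be large. Then $n/\zeta\to0$ and $z_k\sim n^{1/r}/r!\to\infty$. ∎

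**Remark 2.** The network in part 1 is a two-hop tree under node-exclusive interference. The clique consists of the links at an access point, and the peripheral links form the second hop.

## V. Conclusion

In the sleeping CSMA scheme of [1] with fixed rates, keeping a fraction $q$ of the listening time multiplies the backlog scale by at most $O(\Delta/q)$, at any load and any network size. The dependence on $q$ is exact on nondegenerate bounded-degree networks. The dependence on $\Delta$ is exact in the worst case when $q\le1/\Delta$.

These results concern stationary tails and relaxation times. They do not compare mean backlogs, and they do not cover collisions or the period during which the rates adapt. We also leave open whether the price is bounded by a function of $q$ and the interference degree $d$ alone. By Theorem 4, such a function would have to be at least $c\,q^{-d}/d$.

## Appendix: Proof of Lemma 1

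We obtain $w$ from $g$ by one sweep of heat-bath updates. Treating a sweep as a product of projections is familiar from the detectability lemma [13] and from the study of scan orders [14]. Here the links are swept in order of fugacity, so that every surviving disagreement begins as a handover of the right weight.

Number the links so that $z_1\le\dots\le z_K$. Call $i$ *heavy* if $z_i\ge Z$, and let $V$ be the set of heavy links.

An *update* of $i$ does nothing if a neighbor of $i$ is present. Otherwise it makes $i$ present with probability $z_i/(1+z_i)$, and absent with the remaining probability. A *sweep* of $U\subseteq V$ updates its members once each, in decreasing order. Let $g_U(x)$ be the mean of $g$ after a sweep of $U$ from $x$, and write $U_{<l}=\{i\in U:i<l\}$.

Take $w=g_V$. Updates act as orthogonal projections in $L^2(\mu)$, so (6) gives

$$\|w-g\|^2\le\sum_x\sum_{i\in V\cap F(x)}\mu(x)(D_ig(x))^2\le\mathcal I(g)/Z .$$

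It remains to bound $\mathcal E^0(w)$. Define three families of nonnegative functions:

$$\beta_{jl}(x)=3\big[(g(x+j)-g(x+l))^2+\eta_l(x+j)+\eta_j(x+l)\big]\quad\text{for adjacent }j,l\in F(x),$$

$$\alpha_i(x)=(D_ig(x))^2+\sum_{l\in V\cap N(i)\cap F(x)}\beta_{il}(x)\quad\text{for }i\in F(x),$$

$$\eta_j(x)=2\sum_{i\in V\cap N(j)\cap F(x)}\big[\eta_j(x+i)+\alpha_i(x)\big]\quad\text{for all }j\text{ and }x.$$

They are well defined, in this order, by downward induction on $|x|$. Call a family $\mathcal C$ of independent sets *$U$-closed* if membership depends only on $x\setminus U$. Such a family is also $U'$-closed for every $U'\subseteq U$.

**Lemma 2.** *Let $U\subseteq V$, let $\mathcal C$ be $U$-closed, and let $i,j,l\notin U$. Each inequality below holds after multiplying by $\mu(x)$ and summing over the stated set $\mathcal D$.*

*(a) $(D_ig_U(x))^2\le\alpha_i(x)$, over $\mathcal D=\{x\in\mathcal C:i\in F(x)\}$.*

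*(b) $(g_U(x)-g_{U\setminus N(j)}(x))^2\le\eta_j(x)$, over $\mathcal D=\{x\in\mathcal C:x\cap N(j)\cap U=\emptyset\}$.*

*(c) $(g_U(x+j)-g_U(x+l))^2\le\beta_{jl}(x)$, over $\mathcal D=\{x\in\mathcal C:j,l\in F(x)\}$, for adjacent $j$ and $l$.*

*Proof:* We use induction on $|U|$, proving (a), (b) and (c) in turn. The case $U=\emptyset$ is immediate.

All sweeps are coupled by using the same coin for each link. In each part, $Y$ is an auxiliary sweep from $x\in\mathcal D$ whose updates cannot leave $\mathcal D$. By detailed balance, each of these updates preserves $\mu(\cdot\mid\mathcal D)$. We write $Y_l$ for the state of $Y$ after all its links above $l$ have been updated, and $Y_0$ for its final state.

***Part (a).*** Let $Y$ sweep $U\setminus N(i)$. The sweep of $U$ from $x+i$ equals $Y+i$ throughout. The sweep of $U$ from $x$ equals $Y$ until it first inserts a link $l\in U\cap N(i)$. Call this event $E_l$, and let $E_0$ be the event that there is no such insertion. Then

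$$D_ig_U(x)=\mathbb E_x\Big[\mathbf 1_{E_0}D_ig(Y_0)+\sum_l\mathbf 1_{E_l}\big(g_{U_{<l}}(Y_l+i)-g_{U_{<l}}(Y_l+l)\big)\Big].$$

The events are disjoint, and $E_l$ implies $l\in F(Y_l)$. Square, apply Jensen's inequality, and sum over $x$ using invariance. The first term gives $(D_ig)^2$. By (c) for $U_{<l}$, the term of index $l$ gives at most $\beta_{il}\mathbf 1_{l\in F(x)}$. The total is at most $\alpha_i$.

***Part (b).*** Let $Y$ sweep $U\setminus N(j)$. The sweep of $U$ equals $Y$ until it first inserts a link $i\in U\cap N(j)$. Put $U'=U_{<i}$ and $U''=U'\setminus N(j)$. On that event, the conditional mean difference of the final values is

$$(g_{U'}-g_{U''})(Y_i+i)+D_ig_{U''}(Y_i).$$

As in part (a), the sum to be bounded is at most

$$2\sum_{i\in U\cap N(j)}\ \sum_{x\in\mathcal D:\,i\in F(x)}\mu(x)\big[(g_{U'}-g_{U''})(x+i)^2+(D_ig_{U''}(x))^2\big].$$

The family $\mathcal D$ is $U''$-closed, so (a) replaces the second square by $\alpha_i(x)$. For the first square, write $\mu(x)=\mu(x+i)/z_i$ and apply (b) for $U'$ to the $U'$-closed family

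$$\{x'\ni i:\ x'-i\in\mathcal C,\ x'\text{ contains no link of }U\cap N(j)\text{ above }i\}.$$

This replaces the first square by $\eta_j(x+i)$. The total is at most $\eta_j$.

***Part (c).*** Let $Y$ sweep $U\setminus(N(j)\cup N(l))$. The sweep of $U\setminus N(l)$ from $x+j$ is $Y+j$, and the sweep of $U\setminus N(j)$ from $x+l$ is $Y+l$. Hence

$$\begin{aligned}g_U(x+j)-g_U(x+l)={}&\mathbb E_x[g(Y_0+j)-g(Y_0+l)]\\&+(g_U-g_{U\setminus N(l)})(x+j)-(g_U-g_{U\setminus N(j)})(x+l).\end{aligned}$$

Bound the square by three times the sum of the three squares. Jensen's inequality and invariance handle the first. For the second, write $\mu(x)=\mu(x+j)/z_j$ and apply (b), at the link $l$, to the $U$-closed family

$$\{x':\ (x'\cap N[l])\setminus U=\{j\},\ x'-j\in\mathcal C\}.$$

The third is symmetric. The total is at most $\beta_{jl}$. ∎

We next sum the three families. Put

$$\mathsf A=\sum_x\sum_{i\in V\cap F(x)}\mu(x)\alpha_i(x),\qquad \mathsf N=\sum_{x,j}\mu(x)\eta_j(x),$$

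$$\mathsf B=\sum_x\sum_{\{j,l\}}\mu(x)\min\{z_j,z_l\}\,\beta_{jl}(x).$$

The definitions give

$$Z\mathsf A\le\mathcal I+2\mathsf B,\qquad \mathsf B\le3\mathcal H+3\mathsf N,\qquad \mathsf N\le\frac{2\Delta}Z\,\mathsf N+2\Delta\,\mathsf A .$$

The first holds because heavy links have fugacity at least $Z$. The second holds because $\mu(x)\min\{z_j,z_l\}\le\mu(x+j)$ and the pair $(x+j,l)$ determines $j$. The third holds because $\mu(x)\le\mu(x+i)/Z$ for heavy $i$, and all degrees are at most $\Delta$.

With $Z=26\Delta$, the third inequality reads $\mathsf N\le Z\mathsf A/12$. The first two then yield

$$Z\mathsf A\le2\mathcal I+12\mathcal H,\qquad \mathsf B\le\tfrac12\mathcal I+6\mathcal H . \tag{9}$$

Finally, we bound the contribution of each link $i$ to $\mathcal E^0(w)$.

If $i$ is not heavy, Lemma 2(a) bounds it by $z_i\sum_{x:\,i\in F(x)}\mu(x)\alpha_i(x)$. Here $z_i=\min\{z_i,Z\}=\min\{z_i,z_l\}$ for every heavy $l$.

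If $i$ is heavy, couple the sweeps of $V$ from $x+i$ and from $x$, and let $Y$ sweep $V\setminus N[i]$ from $x$. The two sweeps merge at the update of $i$, unless the second has already inserted a neighbor $l>i$. Let $E_l$ be the event that $l$ is the first such neighbor, and put $U_l=V_{<l}\setminus\{i\}$.

On $E_l$, the update of $i$ does nothing in the second sweep. In the first sweep it removes $i$ with probability $1/(1+z_i)$. Thus

$$D_iw(x)=\mathbb E_x\sum_{l\in N(i),\,l>i}\mathbf 1_{E_l}\Big[g_{U_l}(Y_l+i)-g_{U_l}(Y_l+l)-\frac{D_ig_{V_{<i}}(Y_i)}{1+z_i}\Big].$$

The updates of $Y$ preserve $\mu(\cdot\mid i\text{ is free})$. By Jensen's inequality and Lemma 2(a) and (c), link $i$ contributes at most

$$\sum_{x:\,i\in F(x)}\mu(x)\Big[2z_i\sum_{l\in N(i)\cap F(x),\,l>i}\beta_{il}(x)+\frac{2z_i}{(1+z_i)^2}\,\alpha_i(x)\Big].$$

The ordering ensures that $z_i=\min\{z_i,z_l\}$ for $l>i$. Adding the contributions of all links and using (9),

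$$\mathcal E^0(w)\le\mathcal I+2\mathsf B+\mathsf A\le13(\mathcal I+\mathcal H).$$

This proves Lemma 1. ∎
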